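# ON THE COST OF INEXACT OPERATOR VALUES IN EXPLICIT METHODS FOR MAXIMAL MONOTONE INCLUSIONS

Claude

*Autonomous unpublished manuscript*

We determine, up to constant factors in the exponents, how many oracle calls a deterministic method needs to solve a monotone inclusion when the operator values carry adversarial errors.

First, let the operator be bounded by $M$ and have a zero within distance $R$ of the starting point, and let the errors have norm at most $\eta$, where $21\eta\le\varepsilon\le M/3$. The dimension-free cost of getting within $\delta$ of a point with residual $\varepsilon$ is $(R/\delta)^{\Theta(\eta^2/\varepsilon^2)}$, up to a factor polynomial in $M/\varepsilon$ and $\ln(R/\delta)$.

Second, let the operator be Lipschitz and strongly monotone on $\mathbb R^n$ with condition number $\kappa$, and let the errors have relative size $\alpha\le 1/n$. For large $n$ with $(\ln\kappa)^{10}\le n\le\kappa^{1/3}$, halving the distance to the solution costs $n^{\Theta(1+\ln\kappa/\ln(1/\alpha))}$ calls. In particular, no method that is polynomial in $n$ and $\ln\kappa$ tolerates a fixed relative error, however small.

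Both lower bounds hold for subdifferentials of convex functions.

## 1. Introduction

Let $T$ be a maximal monotone operator whose domain is all of $\mathbb R^n$. This paper concerns the cost of solving

$$0\in T(x) \tag{1}$$

when $T$ is accessible only through an oracle that returns one value at each queried point.

Sagastizábal and Solodov [19] studied *explicit* methods for (1), which work with this information alone. By relating the bundle method of [5] to the hybrid proximal method of [21], they sought to combine two properties. One is speed: a linear rate, in place of the sublinear rates of subgradient schemes. The other is tolerance to errors that do not vanish, in place of the summability conditions of [18]. The errors allowed in [19,21] are in the proximal equation, however, while the inclusion $v\in T(y)$ must hold exactly. It is pointed out in [19] that the slower averaging method of [1] does admit perturbed data.

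This raises the question of whether a fast explicit method can tolerate errors in the values of $T$ themselves. By "fast" we mean that the total number of oracle calls depends on the accuracy and the conditioning only through their logarithms, as it does for cutting-plane methods with exact data [16,17].

Much is known about particular algorithms. Inexact bundle methods converge to approximate minimizers [13,20]. Gradient methods tolerate relative errors, at a cost polynomial in the condition number [8,22]. Acceleration of gradient methods conflicts with robustness [9]. Small residuals have been studied for exact and for unbiased stochastic oracles [2,7,11,14,23]. We are not aware of a result that decides whether logarithmic complexity survives adversarial errors in either of the two settings below.

Throughout, a *method* is a deterministic rule that knows the starting point $x^0$ and the parameters of the problem class. It chooses its queries and its output from the previous answers. The errors are arbitrary within their tolerance and may depend on the history. The letter $C$ denotes absolute constants.

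- **Absolute errors.** All values of $T$ have norm at most $M$, and $\operatorname{dist}(x^0,T^{-1}(0))\le R$. At $x$ the oracle returns $v$ with $\operatorname{dist}(v,T(x))\le\eta$. The goal is a *$(\delta,\varepsilon)$-solution*: a point within distance $\delta$ of some $y$ with $\operatorname{dist}(0,T(y))\le\varepsilon$. Let $N_{\rm abs}$ be the least number of calls that suffices in every dimension.

- **Relative errors.** $T$ is $L$-Lipschitz and $\mu$-strongly monotone, with zero $x^*$, and $\kappa:=L/\mu$. At $x$ the oracle returns only a vector $v$ with $\|v-T(x)\|\le\alpha\|T(x)\|$. The goal is a point $x$ with $\|x-x^*\|\le\|x^0-x^*\|/2$. Let $N_{\rm rel}$ be the least number of calls that suffices on $\mathbb R^n$.

For absolute errors, if $0<21\eta\le\varepsilon\le M/3$ and $\delta\le R/2$, we prove that

$$\Big\lfloor\tfrac12\Big(\frac R\delta\Big)^{\eta^2/(16\varepsilon^2)}\Big\rfloor\ \le\ N_{\rm abs}\ \le\ C\Big(\frac M\varepsilon\Big)^5\ln^{7/2}\Big(\frac R\delta\Big)\Big(\frac R\delta\Big)^{C\eta^2/\varepsilon^2}. \tag{2}$$

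Thus reaching any fixed multiple of the error level costs a power of $R/\delta$. For fixed $M/\varepsilon$, the cost is polylogarithmic in $R/\delta$ exactly when $(\eta/\varepsilon)^2=O(\ln\ln(R/\delta)/\ln(R/\delta))$.

For relative errors, if $n$ is large, $(\ln\kappa)^{10}\le n\le\kappa^{1/3}$ and $0<\alpha\le1/n$, we prove that

$$N_{\rm rel}=n^{\Theta(1+\ln\kappa/\ln(1/\alpha))}. \tag{3}$$

In this range, polynomial complexity is possible exactly when the number of correct digits, $\ln(1/\alpha)$, is at least a fixed fraction of $\ln\kappa$. For the same $n$ and $\kappa$ and any $\alpha\ge1/n$, at least $\kappa^{1/264}$ calls are needed. With exact values, $O(n\ln\kappa)$ calls suffice.

The lower bounds apply to all methods, whatever their memory and arithmetic cost. The upper bounds are attained by proximal schemes whose subproblems are solved by averaging or by cutting planes.

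In § 2 we collect the tools for inexact proximal steps. The bounds (2) are proved in § 3, and (3) is proved in § 4.

## 2. Proximal steps with inexact values

For $\lambda>0$, let $J_\lambda:=(I+\lambda T)^{-1}$ and $T_\lambda:=(I-J_\lambda)/\lambda=(T^{-1}+\lambda I)^{-1}$. We use the following standard facts:

- $J_\lambda$ and $I-J_\lambda$ are nonexpansive.
- $T_\lambda$ is monotone and $1/\lambda$-Lipschitz.
- $(T_\lambda)_\nu=T_{\lambda+\nu}$.

The first lemma shows that errors in successive proximal steps add up in squares.

**Lemma 2.1** *Let $w\in T(y)$, $w'\in T(y')$ and $y'+\lambda w'=y+\lambda e$. Then $\|w'\|^2\le\|w\|^2+\|e\|^2$.*

**Proof.** Monotonicity gives $\langle w'-w,e-w'\rangle\ge0$. Therefore
$$\|w\|^2+\|e\|^2-\|w'\|^2=2\langle w'-w,e-w'\rangle+\|w+e-w'\|^2\ge0.\qquad∎$$

The next two lemmas are versions of classical devices: averaging, and cutting planes with an accuracy certificate [16,17]. We include their short proofs.

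**Lemma 2.2** *In the setting of absolute errors, let $\bar\eta>0$ satisfy $\bar\eta\ge\eta$. For any $c\in\mathbb R^n$ and $\lambda>0$, a point within $2\lambda\bar\eta$ of $J_\lambda c$ can be computed with $\lceil4M^2/\bar\eta^2\rceil$ calls.*

**Proof.** Set $z^0:=c$ and $z^i:=c-(\lambda/i)\sum_{l<i}v^l$, where $v^l$ is the answer at $z^l$. Write $y:=J_\lambda c=c-\lambda w$ with $w\in T(y)$, and put
$$s^i:=\sum_{l<i}(w-v^l)=i(z^i-y)/\lambda.$$
Choose $w^i\in T(z^i)$ within $\eta$ of $v^i$. By monotonicity, $\langle s^i,w-w^i\rangle\le0$. Hence $\|s^{i+1}\|\le(\|s^i\|^2+4M^2)^{1/2}+\eta$. Induction gives $\|s^i\|\le i\eta+2M\sqrt i$, that is, $\|z^i-y\|\le\lambda(\eta+2M/\sqrt i)$. ∎

**Lemma 2.3** *Let $B\subset\mathbb R^n$ be a ball of radius $D$, and let $\gamma\in(0,1)$. One can choose successively at most $\lceil3n\ln(1/\gamma)\rceil$ points $z^i\in B$, receiving an arbitrary vector $g^i$ after each, and then find convex weights $\theta_i$ such that*
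$$\sum_i\theta_i\langle g^i,z^i-u\rangle\le2\gamma D\max_i\|g^i\|\quad\text{for all }u\in B.$$

**Proof.** If some $g^i=0$, stop and give it weight one. Otherwise let $B_0:=B$, let $z^i$ be the centroid of $B_i$, and set $B_{i+1}:=\{z\in B_i\mid\langle g^i,z-z^i\rangle\le0\}$. A cut through the centroid of a convex body leaves at most a fraction $1-1/e$ of its volume [12]. So the last set has volume less than $\gamma^n\operatorname{vol}B$.

For each $u\in B$, some point $u'$ of $u+\gamma(B-u)$ has therefore been cut off, say by $g^i$. Then $\langle g^i,z^i-u\rangle\le\langle g^i,u'-u\rangle\le2\gamma D\|g^i\|$. The minimax theorem supplies the weights. ∎

We also need a proximal iteration that reaches a residual comparable to the error of a single step, regardless of how many steps it takes. For this we center each step at a heavy-tailed average of the past. Define
$$(1-\zeta)^{1/2}=1-\sum_{i\ge1}b_i\zeta^i,\qquad q_t:=1-\sum_{i=1}^tb_i=\binom{2t}t4^{-t}.$$
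Then $b_i>0$, $\sum_ib_i=1$ and $0<q_t\le(t+1)^{-1/2}$.

**Algorithm 2.1 Long-Memory Proximal Method (LMPM)**

*The data are the resolvent $J$ of a maximal monotone operator, a point $x$, a tolerance $e\ge0$ and an integer $N\ge2$. For $t=0,\dots,N-1$:*

**Centering step.** *Set $c^t:=q_tx+\sum_{i=1}^tb_ip^{t-i}$.*

**Inexact proximal step.** *Find $p^t$ with $\|p^t-Jc^t\|\le e$.*

**Remark 2.1** The weights are those of a discrete derivative of order $1/2$ [15]. The proof below combines monotonicity inequalities between all pairs of iterates, in the manner of the multiplier arguments of absolute stability theory [24].

**Theorem 2.1** *If $J\bar y=\bar y$, then LMPM satisfies*
$$\min_{t<N}\|c^t-Jc^t\|\le4\Big(e+\|x-\bar y\|\sqrt{2\ln N/N}\Big).$$

**Proof.** Translate so that $\bar y=0$, and continue the iteration for all $t\ge N$ with exact steps. Put $y^t:=Jc^t$ and $g^t:=c^t-y^t$. The pairs $(y^t,g^t)$, together with $(0,0)$, form a monotone set. By induction, $\|y^t\|\le\|c^t\|\le\|x\|+te$. Moreover,
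$$g^t=\xi^t-\Big(y^t-\sum_{i=1}^tb_iy^{t-i}\Big),\qquad\text{where }\|\xi^t\|\le q_t\|x\|+e.$$

Let $\rho:=(1-1/N)^{1/2}$. The sequences $Y:=(\rho^ty^t)$, $G:=(\rho^tg^t)$ and $\Xi:=(\rho^t\xi^t)$ belong to $\ell^2(\mathbb N;\mathbb R^n)$. Let $S$ be the right shift and $B:=I-\sum_ib_i\rho^iS^i$. Then $G=\Xi-BY$ and $B^2=I-\rho S$.

Put $a_t:=\langle g^t,y^t\rangle\ge0$. Monotonicity gives $\langle g^t,y^s\rangle+\langle g^s,y^t\rangle\le a_t+a_s$. Therefore
$$\langle G,(B+B^*)Y\rangle\ge2\sum_t\rho^{2t}a_t-\sum_t\sum_{i=1}^tb_i\rho^{2t}(a_t+a_{t-i})\ge0.$$
Next, $\langle BY,B^*Y\rangle=\langle(I-\rho S)Y,Y\rangle\ge0$. Also $\|B^*Y\|\le\|BY\|$, because $B$ is the restriction to an invariant subspace of a convolution on $\ell^2(\mathbb Z;\mathbb R^n)$, which is a normal operator. These three facts give
$$\|BY\|^2\le\langle BY,(B+B^*)Y\rangle\le\langle\Xi,(B+B^*)Y\rangle\le2\|\Xi\|\,\|BY\|.$$
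Hence $\|G\|\le3\|\Xi\|$.

Since $\sum_t\rho^{2t}=N$ and $\sum_t\rho^{2t}/(t+1)=\rho^{-2}\ln N\le2\ln N$, we have $\|\Xi\|\le e\sqrt N+\|x\|\sqrt{2\ln N}$. Finally, $\sum_{t<N}\rho^{2t}=N(1-\rho^{2N})\ge9N/16$, so $\|G\|\ge\frac34\sqrt N\min_{t<N}\|g^t\|$. The assertion follows. ∎

## 3. Absolute errors

### 3.1. A stable explicit method

LMPM does not amplify errors, but its cost is polynomial in the range of scales it must cross. By Lemma 2.1, we can afford about $\varepsilon^2/\eta^2$ separate runs. We therefore divide the scales between $R$ and $\delta$ among that many stages.

**Algorithm 3.1 Staged Proximal Method (SPM)**

*Set*
$$m:=\min\Big\{\Big\lceil\ln\frac R\delta\Big\rceil,\Big\lfloor\Big(\frac\varepsilon{21\eta}\Big)^2\Big\rfloor\Big\},\qquad\bar\eta:=\frac\varepsilon{21\sqrt m},\qquad A:=\Big(\frac R\delta\Big)^{1/m},$$
*$\Lambda_j:=RA^{-j}/\bar\eta$ and $N:=\lceil(AM/\bar\eta)^3\rceil$. For $j=0,\dots,m-1$:*

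**Regularization step.** *Set $G_j:=T+(\cdot-x^j)/\Lambda_j$ and $\lambda:=\Lambda_{j+1}/2$.*

**Inner iterations.** *Run $N$ steps of LMPM from $x^j$, with $J=(I+\lambda G_j)^{-1}$ and $e=2\lambda\bar\eta$.*

**Selection step.** *Set $x^{j+1}:=p^t$, where $t$ minimizes $\|c^t-p^t\|$.*

**Remark 3.1** The inner iterations are implementable with the given oracle. With $\omega:=1+\lambda/\Lambda_j$, we have
$$(I+\lambda G_j)^{-1}c=J_{\lambda/\omega}\big((c+\lambda x^j/\Lambda_j)/\omega\big).$$
Since $\bar\eta\ge\eta$, Lemma 2.2 computes this point to accuracy $e$.

**Remark 3.2** Geometrically increasing regularization is taken from [2]; see also [7,11]. There, random errors are reduced by sampling. Adversarial errors cannot be reduced in that way, which is why the number of stages is limited here.

**Theorem 3.1** *Let $0<21\eta\le\varepsilon\le M$ and $0<\delta\le R/2$. Then the point $x^m$ produced by SPM is a $(\delta,\varepsilon)$-solution, and the number of calls satisfies the upper bound in (2).*

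**Proof.** We show by induction that there are $y_j$ and $w_j\in T(y_j)$ with
$$\|x^j-y_j\|\le\Lambda_j\bar\eta,\qquad\|w_j\|^2\le j(21\bar\eta)^2. \tag{4}$$
For $j=0$, take a zero of $T$ nearest to $x^0$, and $w_0=0$.

Assume (4) for some $j<m$. The zero of $G_j$ lies within $\Lambda_jM=Ze$ of $x^j$, where $Z:=AM/\bar\eta\ge21$. We have $2\ln N/N\le6\ln Z/Z^3\le Z^{-2}$. By Theorem 2.1, some index has $\|c^t-Jc^t\|\le8e$. The selected index therefore has $\|c^t-Jc^t\|\le10e=20\lambda\bar\eta$.

For that index, put $y_{j+1}:=Jc^t$ and $r:=(c^t-y_{j+1})/\lambda\in G_j(y_{j+1})$. Then $\|r\|\le20\bar\eta$ and $\|x^{j+1}-y_{j+1}\|\le e=\Lambda_{j+1}\bar\eta$. For some $w_{j+1}\in T(y_{j+1})$,
$$y_{j+1}+\Lambda_jw_{j+1}=y_j+\Lambda_j\big(r+(x^j-y_j)/\Lambda_j\big).$$
The vector in parentheses has norm at most $21\bar\eta$, so Lemma 2.1 completes the induction. For $j=m$, (4) says that $x^m$ is a $(\delta,\varepsilon)$-solution.

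The number of calls is
$$mN\lceil4M^2/\bar\eta^2\rceil\le Cm^{7/2}(M/\varepsilon)^5A^3.$$
If $m=\lceil\ln(R/\delta)\rceil$, then $A<3$. Otherwise $m\ge\frac12(\varepsilon/21\eta)^2$, and $A^3\le(R/\delta)^{C\eta^2/\varepsilon^2}$. In both cases $m\le C\ln(R/\delta)$. ∎

### 3.2. The order of the exponent is optimal

We use a resisting oracle [17] that releases coordinates gradually. The coordinates are indexed by dyadic time intervals, and each is concealed in the oracle error until its interval ends. The arrangement resembles the binary-tree counter of [10].

Let $0<\eta\le\varepsilon$, let $h\ge1$ be an integer, and put $N:=2^h$. Let $\mathcal D$ be the family of the $2N-1$ dyadic subintervals of $\{1,\dots,N\}$, and let $e_I$ be the coordinate vectors of $\mathbb R^{\mathcal D}$. Put $\omega_I:=2\varepsilon$ if $I$ is a singleton and $\omega_I:=\eta/\sqrt h$ otherwise. Define
$$\sigma^t:=\sum_{I\ni t}\omega_Ie_I.$$
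The part of $\sigma^t$ on the non-singletons has norm $\eta$.

Call $I$ *past at time $t$* if $\max I<t$. Write $p^{<t}$ for the vector obtained from $p$ by setting all other coordinates to zero.

**Lemma 3.1** *There is a continuous concave function $V:\mathbb R^{\mathcal D}_+\to[0,1/2]$ with $V(\sigma^N)\ge1/4$ such that, for all $p\ge0$:*

*(i) $V(p^{<t}+\sigma^t)\ge V(p)$ for every $t$.*

*(ii) If $\|p\|\le\varepsilon$, then $V(p^{<N}+\sigma^N)\ge V(p)+\gamma$, where $\gamma:=8^{-1-4h\varepsilon^2/\eta^2}$.*

**Proof.** Let $P=(I_1,\dots,I_r)$ be a partition of $\{1,\dots,N\}$ into dyadic intervals, listed from left to right. Define
$$A_i(p):=\sum_{l<i}2^{-l}\frac{p_{I_l}}{\omega_{I_l}}+2^{-i}\quad(i\le r),\qquad A_{r+1}(p):=\sum_{l\le r}2^{-l}\frac{p_{I_l}}{\omega_{I_l}}.$$
Put $V_P:=\min_{i\le r+1}A_i$ and $V:=\sum_P2^{1-2r(P)}V_P$, where $r(P)$ is the number of parts of $P$.

Each $V_P$ is concave, with values in $[0,1/2]$. A partition into $r$ parts corresponds to a full binary tree with $2r-1$ vertices. Its weight is the probability of obtaining that tree when each vertex splits with probability $1/2$. So the weights sum to at most one. The partition with one part contributes $1/4$ to $V(\sigma^N)$.

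[(i)] Let $p':=p^{<t}+\sigma^t$, and suppose $t\in I_i$. Then $A_l(p')=A_l(p)$ for $l\le i$. Since $p'_{I_i}=\omega_{I_i}$, we also have $A_l(p')\ge A_i(p)$ for $l>i$. Thus
$$V_P(p')=\min_{l\le i}A_l(p)\ge V_P(p). \tag{5}$$

[(ii)] Starting from the whole interval, halve every current interval $I$ with $p_I>\omega_I/2$. No singleton satisfies this inequality, and at most $4h\varepsilon^2/\eta^2$ other intervals do. We obtain a partition $P$ with $r\le1+4h\varepsilon^2/\eta^2$ parts, each satisfying $p_I\le\omega_I/2$. For this partition,
$$A_1(p)\ge\dots\ge A_r(p)\ge A_{r+1}(p)+2^{-r-1}.$$
By (5) with $t=N$, its contribution to $V$ increases by at least $2^{1-2r}2^{-r-1}=8^{-r}\ge\gamma$. No other contribution decreases. ∎

The lower bound holds even for a weaker goal, namely the test on local convex combinations that underlies the bundle methods of [5,19]:
$$\operatorname{dist}\Big(0,\ \operatorname{conv}\bigcup_{\|y-x\|\le\delta}T(y)\Big)\le\varepsilon. \tag{6}$$
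Every $(\delta,\varepsilon)$-solution satisfies (6).

**Theorem 3.2** *Let $0<\eta\le\varepsilon\le M/3$ and $0<\delta\le R$. In sufficiently large dimension, any method that always returns a point satisfying (6) needs at least $\lfloor\frac12(R/\delta)^{\eta^2/(16\varepsilon^2)}\rfloor$ calls. This remains true if $T=\partial F$ for a convex function $F$ and the oracle also returns exact values of $F$.*

**Proof.** Put $h:=\lfloor\eta^2\log_2(R/\delta)/(16\varepsilon^2)\rfloor$. If $h=0$, there is nothing to prove. Otherwise it suffices to show that $N-1=2^h-1$ calls are not enough. Set $\theta:=4\varepsilon R/\sqrt N$. The choice of $h$ gives
$$\theta\gamma\ge4\varepsilon\delta\,2^{4h-h/2-3}>5\varepsilon\delta. \tag{7}$$

*The function.* Let $\mathcal G$ be the compact set of vectors $a+\sigma^t$, where $1\le t\le N$, $a=a^{<t}\ge0$ and $\|a\|\le\varepsilon$. Define
$$f_0(x):=\max_{g\in\mathcal G}\{\langle g,x\rangle+\theta V(g)\},\qquad f:=\max\{f_0,0\}.$$
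The set $\partial f_0(x)$ is the convex hull of the vectors $g$ that are active at $x$. All $g\in\mathcal G$ have norm at most $\sqrt6\,\varepsilon\le M$.

Consider the point whose singleton coordinates equal $-\theta/(4\varepsilon)$ and whose other coordinates vanish. It has norm $R$, and $f_0\le0$ there. Hence it minimizes $f$.

*Points that fail the test.* Suppose $x_I=0$ for all $I\ni N$. Then $f_0(x)\ge\theta V(\sigma^N)\ge\theta/4$. By (7), $f=f_0>0$ on a neighbourhood of the ball of radius $\delta$ about $x$.

Suppose that (6) holds for $\partial f$ at $x$. Then some $p\ge0$ with $\|p\|\le\varepsilon$ is a convex combination of vectors $g$, each active somewhere in that ball. Each of them satisfies $f_0(x)\le\langle g,x\rangle+\theta V(g)+2\sqrt6\,\varepsilon\delta$. By concavity of $V$,
$$f_0(x)\le\langle p,x\rangle+\theta V(p)+5\varepsilon\delta.$$
On the other hand, $g':=p^{<N}+\sigma^N$ belongs to $\mathcal G$, and $\langle g',x\rangle=\langle p,x\rangle$. Lemma 3.1(ii) gives $f_0(x)\ge\langle p,x\rangle+\theta V(p)+\theta\gamma$. This contradicts (7), so $x$ fails (6).

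*Concealing the future.* Suppose $x=x^{<t}$. If $g=a+\sigma^s$ is active at $x$ and $s>t$, then $g^{<t}+\sigma^t=a^{<t}+\sigma^t$ is also active, by Lemma 3.1(i). So some active vector $g=a+\sigma^s$ has $s\le t$, and it belongs to $\partial f(x)$. Its coordinates with $\max I>t$ come from the non-singleton part of $\sigma^s$. Deleting them changes $g$ by at most $\eta$.

*The oracle.* Let $n\ge3N$ and $x^0=0$. We may assume that the method makes queries $x^1,\dots,x^{N-1}$ and outputs $x^N$. After receiving $x^t$, choose orthonormal vectors $u_I$ for the intervals with $\max I=t$. Take them orthogonal to $x^1,\dots,x^t$ and to all previously chosen $u_I$. Let $U$ be the final matrix with columns $u_I$, and put $F(x):=f(U^\top x)$.

The vector $U^\top x^t$ is supported on intervals that are past at time $t$, so it is already known at that time. The oracle returns $f(U^\top x^t)$ and $\sum_{\max I\le t}g_Iu_I$, with $g$ as in the preceding paragraph. These are the exact value of $F$ and a vector within $\eta$ of $\partial F(x^t)$.

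Finally, $U^\top x^N$ vanishes on all $I\ni N$. Hence the output fails (6). ∎

## 4. Relative errors

### 4.1. A nested bundle method

Cutting planes remain reliable on a proximal subproblem whose condition number is small compared with the reciprocal of the relative error. The solution of that subproblem is a value of a Yosida approximation, and it inherits almost the same relative error. So the procedure can be nested. Nested cutting planes were used for a different purpose, saving memory, in [4].

**Algorithm 4.1 Bundle Step (BS)**

*The data are a point $x$, a parameter $\nu>0$, and an oracle of relative error $\beta>0$ for a monotone operator $F$ with Lipschitz constant $A/\nu$, where $A\ge1$ and $\beta A\le1/2$.*

**Initialization.** *Obtain an answer $v$ at $x$. If $v=0$, return $0$. Otherwise set $D:=2\nu\|v\|$.*

**Build the bundle.** *Apply Lemma 2.3 to the ball of radius $D$ about $x$, with $\gamma:=\beta^4/(864A)$ and $g^i:=z^i-x+\nu v^i$, where $v^i$ is the answer at $z^i$.*

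**Aggregation step.** *Return $(x-\sum_i\theta_iz^i)/\nu$.*

**Remark 4.1** Centroids keep the count of calls simple. With the ellipsoid method and the certificates of [16] in their place, the bundle is built by elementary matrix operations, and $n$ becomes $n^2$ in the bounds below. This does not affect (3).

**Lemma 4.1** *BS makes at most $Cn\ln(1/\beta)$ calls and returns $F_\nu(x)$ with relative error at most $\beta(1+3\beta A)$.*

**Proof.** The count follows from $1/\gamma\le432/\beta^5$. If $v=0$, then $F(x)=0$ and the result is exact.

Otherwise let $y:=(I+\nu F)^{-1}x$ and $W:=\|x-y\|=\nu\|F(y)\|$. Monotonicity and the Lipschitz bound give $W\le\nu\|F(x)\|\le2AW$. Hence $W\le D\le6AW$, and $y$ lies in the ball.

Put $d_i:=\|z^i-y\|\le2D$. The map $z\mapsto z-x+\nu F(z)$ is $1$-strongly monotone and $(1+A)$-Lipschitz, and it vanishes at $y$. Its value at $z^i$ differs from $g^i$ by at most $\beta(W+Ad_i)$. Therefore
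$$\langle g^i,z^i-y\rangle\ge(1-\beta A)d_i^2-\beta Wd_i,\qquad\|g^i\|\le6AD.$$
With $d:=\sum_i\theta_id_i$, Lemma 2.3 and Jensen's inequality give
$$(1-\beta A)d^2-\beta Wd\le12\gamma AD^2\le\beta^4A^2W^2/2.$$
Thus $d\le\beta W/(1-\beta A)+\beta^2AW\le\beta(1+3\beta A)W$. The returned vector is within $d/\nu$ of $F_\nu(x)$, whose norm is $W/\nu$. ∎

**Theorem 4.1** *If $\kappa\ge4$ and $0<\alpha\le(9\ln(8\kappa))^{-2}$, then*
$$N_{\rm rel}\le(Cn\ln\kappa)^m,\qquad m:=\Big\lceil\frac{2\ln(8\kappa)}{\ln(1/\alpha)}\Big\rceil.$$

**Proof.** Replacing $\alpha$ by $\max\{\alpha,(8\kappa)^{-2}\}$ changes neither $m$ nor the hypothesis. So assume $\ln(1/\alpha)\le2\ln(8\kappa)$.

Set $A:=\alpha^{-1/2}$ and $\nu_j:=A^j/L$. Let $F^0:=T$ and $F^j:=(F^{j-1})_{\nu_j}$. Each $F^{j-1}$ is monotone and $A/\nu_j$-Lipschitz. Evaluate $F^j$ by BS, using the evaluation of $F^{j-1}$ as its oracle.

The relative errors are bounded by $\beta_0:=\alpha$ and $\beta_j:=\beta_{j-1}(1+3\beta_{j-1}A)$. Since $m\le\ln(8\kappa)$, we have $\alpha A\le1/(9m)$. By induction, $\beta_j\le\alpha(1+2/(3m))^j\le2\alpha$ for $j\le m$. So BS applies at every level, and one evaluation of $F^m$ costs at most $(Cn\ln\kappa)^m$ calls.

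Now $F^m=T_\lambda$ with $\lambda=\sum_j\nu_j\ge8/\mu$. If $v$ is its computed value at $x^0$, then
$$\|x^0-\lambda v-x^*\|\le\|J_\lambda x^0-x^*\|+2\alpha\|x^0-J_\lambda x^0\|\le\Big(\frac1{1+\lambda\mu}+2\alpha\Big)\|x^0-x^*\|.$$
The last factor is less than $1/2$. ∎

### 4.2. Nesting cannot be avoided

We construct a smooth strongly convex function with $k$ levels. Each level is a chain of $K$ unknown directions. The next direction at one level stays below the relative error until the next finer level has been solved. Moving along that direction then replaces the finer level by a new one.

Chains with a dead zone, random directions and the soft projection used below come from the technique of [6]. A recursive lower bound of a different kind, for bounded memory, is given in [3].

**Chains.** Let $K$ be a sufficiently large integer, and let $1\le k\le K$. Put
$$d:=K^8,\qquad\tau:=1/(32K),\qquad\varrho:=500K^2.$$
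Fix a smooth nondecreasing function $\chi$ that vanishes on $(-\infty,0]$, is positive elsewhere, and satisfies $\chi(t)+\chi(1-t)=1$. Define
$$\phi(t):=2K\int_{-\infty}^{8Kt}\chi(s-1)\,ds.$$
Then $\phi$ is convex and $0\le\phi'\le16K^2$. It vanishes for $t\le4\tau$, and $\phi(t)\ge K$ for $t\ge1/(4K)$.

The variables are $X_j=(X_{j,1},\dots,X_{j,K})\in(\mathbb R^d)^K$, for $j=1,\dots,k$. To each nonempty word $u$ of length at most $k$ over $\{1,\dots,K\}$, attach a unit vector $a_u\in\mathbb R^d$. For a word $u$ of length $j-1$ and a letter $s$, define
$$y_{us}:=\frac{\langle a_{us},X_{j,s}\rangle}{\sqrt{1+\|X_{j,s}\|^2/\varrho^2}},\qquad y_{u0}:=1,\qquad g_u(X_j):=\sum_{s=1}^K\phi(y_{u(s-1)}-y_{us}).$$
We call the terms of this sum *links*. Direct differentiation gives $|y_{us}|\le\varrho$, $\|\nabla y_{us}\|\le1$ and $\|\nabla^2y_{us}\|\le3/\varrho$.

**Lemma 4.2** *Let $H_u(X):=\frac12\|X\|^2+g_u(X)$. Then the following hold:*

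*(i) $\nabla^2g_u\succeq-\frac1{10}I$.*

*(ii) If $y_{uK}\le\tau$ at $X$, then $\|\nabla H_u(X)\|\ge1$.*

*(iii) The minimizer of $H_u$ has norm at most $\sqrt K$, and there $y_{us}\ge3/4$ for all $s$.*

**Proof.** [(i)] The terms of the Hessian that contain $\phi''$ are positive semidefinite. The remaining part is block diagonal, with norm at most $16K^2\cdot3/\varrho\le1/10$.

[(ii)] At $X^\circ:=(a_{u1},\dots,a_{uK})$ all links vanish, so $H_u(X^\circ)=K/2$. If $y_{uK}\le\tau$, then some link has argument at least $(1-\tau)/K$, and $g_u(X)\ge K$. By convexity of $H_u$,
$$\|\nabla H_u(X)\|\,(\|X\|+\sqrt K)\ge H_u(X)-H_u(X^\circ)\ge\tfrac12(\|X\|^2+K)\ge\tfrac14(\|X\|+\sqrt K)^2.$$
Hence $\|\nabla H_u(X)\|\ge\sqrt K/4\ge1$.

[(iii)] At the minimizer, $H_u\le K/2$. This bounds the norm and forces every link to have argument less than $1/(4K)$. ∎

**Switches.** Define
$$\operatorname{off}(y):=1-\chi(y/\tau-1),\qquad\operatorname{on}_j(y):=\chi\big(k(y/\tau-2)-(k-j)\big)\quad(1\le j\le k).$$
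These functions satisfy
$$\begin{aligned}
&y\le\tau\ \Rightarrow\ \operatorname{off}(y)=1,\ \operatorname{on}_j(y)=0;\qquad y\ge3\tau\ \Rightarrow\ \operatorname{on}_j(y)=1;\\
&\operatorname{on}_j(y)>0\ \Rightarrow\ \operatorname{off}(y)=0,\ \text{and }\operatorname{on}_{j+1}(y)=1\text{ if }j<k.
\end{aligned} \tag{8}$$
Wherever a switch equals $0$ or $1$, its derivatives vanish.

Write $u^i$ for the prefix of $u$ of length $i$, and $u_i$ for its $i$-th letter. For $u$ of length $j-1$, put
$$W_u:=\prod_{i=1}^{j-1}\Big[\operatorname{on}_j\big(y_{u^{i-1}(u_i-1)}\big)\prod_{s=u_i}^K\operatorname{off}\big(y_{u^{i-1}s}\big)\Big],\qquad\psi_j:=\sum_{|u|=j-1}W_u\,g_u(X_j).$$
The weight $W_u\in[0,1]$ depends only on $X_1,\dots,X_{j-1}$, and $W_\emptyset=1$.

At any point, at most one word of each length has positive weight. Indeed, suppose two words first differ at position $i$, with common prefix $z$ and letters $s<s'$. One weight contains $\operatorname{off}(y_{z(s'-1)})$ and the other contains $\operatorname{on}_j(y_{z(s'-1)})$. By (8), these cannot both be positive. Where $W_u=0$, its derivatives vanish as well.

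Each weight has at most $2K^2$ factors, whose gradients are $O(K^2)$ and whose Hessians are $O(K^4)$. So $\|\nabla W_u\|=O(K^4)$ and $\|\nabla^2W_u\|=O(K^8)$. The function $g_u$ and its first two derivatives are $O(K^5)$. For large $K$, it follows that
$$\|\nabla\psi_j\|\le Q,\qquad\|\nabla^2\psi_j\|\le Q,\qquad Q:=K^{14}. \tag{9}$$
The same bounds hold for the product of $W_u$ with a single link of $g_u$.

**The function.** Let $\alpha\in(0,1)$, $E:=K^{29}$ and $\Gamma:=4Q/\alpha$. For $x=(x_1,\dots,x_k)$, define
$$f(x):=\sum_{j=1}^kE^{-j}\Big(\tfrac12\|X_j\|^2+\psi_j(X_1,\dots,X_j)\Big),\qquad X_j:=(E\Gamma)^jx_j.$$

**Lemma 4.3** *The function $f$ is strongly convex and has a Lipschitz gradient, with condition number at most $6Q(E\Gamma^2)^{k-1}$. At its minimizer, $X_1$ minimizes $H_\emptyset$ and $X_2=\dots=X_k=0$.*

**Proof.** Take a direction $Z=(Z_1,\dots,Z_k)$ in the variables $X$. By Lemma 4.2(i) and (9), the second derivative of the $j$-th bracket along $Z$ is at least
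$$0.9\|Z_j\|^2-2Q\|Z_j\|\|Z_{<j}\|-Q\|Z_{<j}\|^2\ge0.8\|Z_j\|^2-11Q^2\|Z_{<j}\|^2.$$
It is at most $\|Z_j\|^2+Q\|Z_{\le j}\|^2$. Since $E\ge100Q^2$, the second derivative of $f$ lies between $1/2$ and $3Q$ times $\sum_jE^{-j}\|Z_j\|^2$. In the original variables this sum is $\sum_j(E\Gamma^2)^j\|z_j\|^2$, which proves the first assertion.

Near the minimizer of $H_\emptyset$, we have $\operatorname{off}(y_K)=0$ by Lemma 4.2(iii). This factor occurs in every $W_u$ with $u\ne\emptyset$. So $\nabla f$ vanishes at the stated point. ∎

List the words of length $k$ in lexicographic order, indexed by the times $t=1,\dots,K^k$. A word is *past at time $t$* if all its extensions of length $k$ have index less than $t$. A point $x$ is *$t$-blind* if $|y_u|\le\tau$ for every nonempty word $u$ that is not past at time $t$.

**Lemma 4.4** *For each $t$ there is a function $f^t$, determined by the vectors $a_u$ of the past words and of the $t$-th word, such that*
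$$\|\nabla f^t(x)-\nabla f(x)\|\le\alpha\|\nabla f(x)\|\quad\text{for every $t$-blind }x.$$

**Proof.** Let $\ell$ be the $t$-th word, and let $x$ be $t$-blind. The following statements hold at $x$, for values and for first derivatives.

- If $u$ is neither past nor a prefix of $\ell$, then $W_u$ vanishes. At the first position $i$ where $u$ differs from $\ell$, we have $u_i-1\ge\ell_i$. So the corresponding on-switch is zero.
- Every off-switch of a word that is not past equals one.
- In $g_{\ell^{j-1}}$, the links with $s>\ell_j$ vanish, since their arguments are at most $2\tau$.

Apart from these terms, words that are not past enter $f$ only through
$$P_j:=E^{-j}\,W_{\ell^{j-1}}\,\phi\big(y_{\ell^{j-1}(\ell_j-1)}-y_{\ell^j}\big),\qquad j=1,\dots,k.$$
Form $f^t$ from $f$ by deleting the vanishing terms listed above, replacing the listed off-switches by one, and deleting $P_1,\dots,P_{k-1}$. Then $f^t$ has the required dependence, and
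$$\nabla f(x)-\nabla f^t(x)=\sum_{j<k}\nabla P_j(x).$$

If all these gradients vanish, we are done. Otherwise let $j<k$ be the largest index with $\nabla P_j(x)\ne0$. The function $P_i$ depends only on $X_1,\dots,X_i$, so (9) bounds its gradient with respect to $x$ by $Q\Gamma^i$. Therefore
$$\|\nabla f(x)-\nabla f^t(x)\|\le2Q\Gamma^j=\tfrac\alpha2\Gamma^{j+1}. \tag{10}$$

Since $\nabla P_j(x)\ne0$, the weight $W_{\ell^{j-1}}$ is positive and the argument of $\phi$ exceeds $4\tau$. The latter gives $y_{\ell^{j-1}(\ell_j-1)}>3\tau$. By (8), all on-switches in $W_{\ell^j}$ equal one. Its off-switches also equal one, because they belong to words that are not past. Thus $W_{\ell^j}=1$, and all other weights of that length vanish.

The word $\ell^jK$ is not past, so Lemma 4.2(ii) applies to $H_{\ell^j}$ at $X_{j+1}$. Bounding the contribution of the finer levels by (9), we get
$$\|\nabla_{X_{j+1}}f\|\ge E^{-(j+1)}(1-2Q/E)\ge\tfrac12E^{-(j+1)}.$$
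In the original variables, $\|\nabla f(x)\|\ge\Gamma^{j+1}/2$. Together with (10), this proves the lemma. ∎

We can now prove the main lower bound.

**Theorem 4.2** *There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$, $\kappa\ge n^3$ and $0<\alpha<1$, and put*
$$K:=\lfloor n^{1/10}\rfloor,\qquad k:=\min\Big\{K,\ 1+\Big\lfloor\frac{\ln\kappa}{12\ln(n/\alpha)}\Big\rfloor\Big\}.$$
*Then $N_{\rm rel}\ge\lfloor K^k/2\rfloor$, even if $T$ is known to be the gradient of a smooth strongly convex function.*

**Proof.** The function $f$ has $kKd\le K^{10}\le n$ variables. Give any remaining variables the quadratic term $\frac12E\Gamma^2\|\cdot\|^2$. We have
$$6Q\le n^{3/2}\le\sqrt\kappa,\qquad(E\Gamma^2)^{k-1}\le(n/\alpha)^{6(k-1)}\le\sqrt\kappa.$$
By Lemma 4.3, a fixed positive multiple of $\nabla f$ belongs to the class. Scaling does not affect relative errors, so we work with $\nabla f$, starting from $x^0=0$.

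Consider a method that makes fewer than $\lfloor K^k/2\rfloor$ calls, and regard its output as one more query. Choose the vectors $a_u$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. Answer the $t$-th query $x^t$ by $\nabla f^t(x^t)$.

By induction, $x^t$ depends only on vectors of words that are past at time $t$. For any other word $u$, the number $y_u(x^t)$ is the inner product of $a_u$ with an independent vector of norm at most $\varrho$. Hoeffding's inequality gives
$$\Pr\big(|y_u(x^t)|>\tau\big)\le2\exp\big(-d\tau^2/(2\varrho^2)\big)\le2\exp(-K^2/C).$$
There are at most $2K^{2k}\le2\exp(2K\ln K)$ pairs $(t,u)$. So, for large $K$, some choice of the vectors makes every $x^t$ $t$-blind. Fix that choice. By Lemma 4.4, all the answers have relative error at most $\alpha$.

The output $x^t$ has index $t\le K^k/2$. At least $K/2$ of the one-letter words $s$ are then not past, and for them $y_s(x^t)\le\tau$. By Lemmas 4.2(iii) and 4.3, $y_s(x^*)\ge3/4$ and $(E\Gamma)^2\|x^*\|^2\le K$. Since $y_s$ is $1$-Lipschitz in its own block $X_{1,s}$,
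$$(E\Gamma)^2\|x^t-x^*\|^2\ge\frac K2\Big(\frac34-\tau\Big)^2>\frac K4\ge\frac{(E\Gamma)^2}4\|x^0-x^*\|^2.$$
The method has not halved the distance. ∎

**Corollary 4.1** *Let $n$ be sufficiently large and $(\ln\kappa)^{10}\le n\le\kappa^{1/3}$. Then the following hold:*

*(i) If $0<\alpha\le1/n$, then (3) holds, with absolute constants in the exponent.*

*(ii) If $1/n\le\alpha<1$, then $N_{\rm rel}\ge\kappa^{1/264}$.*

**Proof.** Here $K\ge\lfloor\ln\kappa\rfloor$, so the minimum defining $k$ is attained by its second entry. Also, $\lfloor K^k/2\rfloor\ge n^{k/11}$ for large $n$.

[(i)] We have $k\ge\max\{1,\ln\kappa/(24\ln(1/\alpha))\}$, which gives the lower bound. Theorem 4.1 applies because $\alpha\le(\ln\kappa)^{-10}$. It gives the upper bound, since $Cn\ln\kappa\le n^2$.

[(ii)] We have $k\ge\ln\kappa/(24\ln n)$, so $n^{k/11}\ge\kappa^{1/264}$. ∎

**Remark 4.2** The hybrid method of [21] tolerates any fixed relative error below one in the proximal equation, provided that its operator values are exact. Corollary 4.1(ii), with $n=\lceil(\ln\kappa)^{10}\rceil$, shows that a fixed relative tolerance cannot be extended to the operator values in any method whose cost is polynomial in $n$ and $\ln\kappa$.

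## 5. Concluding Remarks

We have shown that logarithmic oracle complexity and tolerance to nonvanishing errors in the operator are in conflict, and we have measured the conflict in two settings. For bounded operators with absolute errors, the dimension-free cost is a power of $R/\delta$ with exponent of order $\eta^2/\varepsilon^2$. For Lipschitz strongly monotone operators with relative errors, in the range of Corollary 4.1(i), it is a power of $n$ with exponent of order $1+\ln\kappa/\ln(1/\alpha)$. In both settings the obstruction is already present in convex minimization.

The constants in our upper and lower exponents are far apart, and we have not tried to optimize them. Theorem 3.2 uses a dimension proportional to the number of calls. We conjecture that it remains true in dimension polylogarithmic in $R/\delta$ when function values are not available. The order of $N_{\rm rel}$ in fixed dimension is also left open.
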